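\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\PPM}{PPM}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\med}{median}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newenvironment*{proof}{\begin{trivlist}\item[]
\noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}

\begin{document}

\title{On Strongly Consistent Backward Prediction \\
  Based on an Arbitrary Universal Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We consider estimation of the law of the next symbol given the
  infinite past of a stationary process over a finite alphabet, using
  a growing segment of that past. The classical almost surely
  consistent estimators need enormous samples, whereas the efficient
  estimators derived from universal codes come with guarantees in the
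  mean. We show that both merits can be had at once. Any code can be
  modified, at the cost of an arbitrarily small fraction of a bit per
  string, so that the following holds for every stationary process.
  Firstly, the conditional probabilities of the new code converge
  almost surely as the context extends into the past. If the original
  code is universal, the limit is the true conditional law. Secondly,
  for averages of these probabilities, the expected supremum of the
  Kullback-Leibler error over all sample sizes from $n$ on is at most
  $16(R_n+O(\log\log n))/n$. Here $R_n$ is the expected length of the
  original code minus $n$ times the entropy rate. Hence a single
  almost surely consistent estimator attains the minimax rates for
  hidden Markov processes of each fixed size and for binary renewal
  processes. Finally, some modification is necessary: for a certain
  ergodic process, the PPM mixture, its averages, and the Markov
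  predictor of the PPM universal Markov order all fail with
  probability one.
\end{abstract}

\section{Introduction}
\label{secIntro}

Let $\mathbb{X}$ be a finite alphabet of $D\ge 2$ symbols. We write
$x_j^k=(x_j,\dots,x_k)$ and denote the length of a string $v$ by $|v|$.
Let $P$ be a stationary probability measure on two-sided sequences over
$\mathbb{X}$, with coordinates $X_t$. The law of the next symbol given
the infinite past and the entropy rate are
\begin{align}
  g(a):=P(X_0=a|X_{-\infty}^{-1}),
  \qquad
  h^P:=\E[-\ln g(X_0)].
\end{align}
Information is measured in nats, and
$\KL(p\|q):=\sum_a p(a)\ln[p(a)/q(a)]$.

Cover \cite{Cover75} asked whether $g$ can be estimated from
$X_{-n}^{-1}$, consistently almost surely, for all stationary ergodic
measures. This is called the backward problem. Ornstein
\cite{Ornstein78} answered it positively, Algoet \cite{Algoet92}
treated general alphabets, and Morvai, Yakowitz, and Gy\"orfi
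\cite{MYG96} found a simple estimator. The forward problem, in which
the sample grows into the future, has no such solution
\cite{Bailey76,Ryabko88}, although it can be solved under a continuity
assumption \cite{MorvaiWeiss05}.

The solutions of the backward problem waste nearly all data. The
estimator of \cite{MYG96} averages $k$ selected symbols, and for
$h^P>0$ the sample needed to select them grows like a tower of
exponentials of height about $k$, see \cite{MYA97,GLM99}. For this
reason Morvai, Yakowitz, and Algoet \cite{MYA97} gave up almost sure
convergence and turned, among other tools, to universal codes.

We identify a code with a probability measure $\mu$ on one-sided
sequences, the code length of $x_1^n$ being $-\ln\mu(x_1^n)$. The code
is universal if $\limsup_{n}[-\ln\mu(X_1^n)]/n\le h^P$ almost surely
for every stationary ergodic $P$. Put
\begin{align}
  \label{Average}
  R_n^\mu:=\E[-\ln\mu(X_1^n)]-nh^P\in[0,\infty],
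  \qquad
  G_n^\mu(a):=\frac{1}{n}\sum_{l=0}^{n-1}\mu(a|X_{-l}^{-1}).
\end{align}
For a positive $\mu$, stationarity and convexity give
\begin{align}
  \label{Mean}
  \E\KL(g\|G_n^\mu)\le
  \frac{1}{n}\sum_{l=0}^{n-1}\E\KL(g\|\mu(\cdot|X_{-l}^{-1}))
  =\frac{R_n^\mu}{n},
\end{align}
compare \cite{MYA97,YangBarron99}. Han, Jiang, and Wu \cite{HJW24}
showed that bounds of this kind yield the minimax prediction rates for
hidden Markov and renewal processes. However, (\ref{Mean}) does not
imply almost sure convergence, since $R_n^\mu/n$ may vanish very
slowly. The opposite passage, from backward estimators to universal
codes, is discussed in \cite{DebowskiSteifer22}.

Another route from a code to a predictor is suggested by the universal
Markov order of D\k{e}bowski \cite{Debowski20}, which refines an idea
of Merhav, Gutman, and Ziv \cite{MGZ89}. It is defined as
\begin{align}
  \label{MOrder}
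  \mathbf{M}(x_1^n):=\min\{k\ge 0:(n-k)h_k(x_1^n)\le\mathbf{H}(x_1^n)\},
\end{align}
where $h_k$ is the empirical conditional entropy and $\mathbf{H}$ is
the length of a prefix-free universal code. For every stationary
ergodic process, this statistic tends almost surely to the Markov
order, finite or not. One may thus hope that the empirical transition
probabilities of order $\mathbf{M}$ solve the backward problem
efficiently.

We will see that this hope fails for the PPM code, but that every code
can be repaired at almost no cost. For a code $\mu$ and
$\eta\in(0,1/2]$, we construct a code $Q\ge(1-\eta)\mu$ such that for
every stationary $P$ and $n\ge 2$,
\begin{align}
  \label{Main}
  \E\sup_{m\ge n}\KL(g\|G_m^Q)\le
  \frac{16}{n}\left[R_n^\mu+\ln\frac{8\log_2(2n)}{\sqrt{\eta}}\right].
\end{align}
Thus the supremum over all later sample sizes costs only a constant
factor and a doubly logarithmic term as compared with (\ref{Mean}). No
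mixing, continuity, or ergodicity is assumed. We know of no earlier
estimator that is almost surely consistent for all stationary
processes and obeys such finite-sample bounds. The results are
arranged as follows:
\begin{itemize}
\item In Section~\ref{secStable}, we construct the code $Q$, called a
  stabilization of $\mu$. For a fixed alphabet and a fixed rational
  $\eta$, it is computable in polynomial time if $\mu$ is
  rational-valued and computable in polynomial time.
\item In Section~\ref{secBounds}, we prove that $Q(\cdot|X_{-n}^{-1})$
  converges almost surely for every stationary process, with a
  distribution-free bound on its fluctuations. For a universal $\mu$,
  the limit is $g$. Then we prove (\ref{Main}) and deduce almost sure
  rates and minimax rates.
\item In Section~\ref{secPPM}, we derive explicit rates for the
  stabilized PPM code, also under long memory. We then exhibit an
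  ergodic process for which the unmodified PPM mixture, its averages
  (\ref{Average}), and the predictor of order (\ref{MOrder}) are
  inconsistent with probability one.
\end{itemize}

Two ingredients are borrowed. Competing, through a fixed point, with
experts whose advice depends on our own forecast goes back to Levin
\cite{Levin76} and to defensive forecasting \cite{VTS05}. The closest
form is that of the second-guessing experts in \cite{CKZV10}. Our
experts are modelled on pathwise proofs of Doob's inequalities
\cite{ABPST13} and on the lazy approximation used in the study of
truncated variation \cite{Lochowski13}. What we add is to run such
arguments along the length of the context, where there is no
martingale, and to pay for them with code length by means of
stationarity.

\section{Stabilized codes}
\label{secStable}

Let us first note that nothing is lost by treating codes as measures.
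Consider a semi-distribution, i.e., a function $\mathbf{\Pi}\ge 0$ on
finite strings whose total sum is at most one. Examples come from the
Lempel-Ziv code and from the prefix-free Kolmogorov complexity. Draw a
string according to $\mathbf{\Pi}$, giving the missing mass to the
empty string, and append independent uniform symbols. The resulting
measure satisfies $\mu(x)\ge\mathbf{\Pi}(x)$ for all strings $x$.

The idea of the construction is simple. Suppose that the forecast of a
code $Q$ keeps changing as the context gets longer. We introduce rival
codes which copy $Q$ but undo some of these changes, and we require
that no rival beat $Q$ by more than a constant. Then the changes must
be profitable on average. Since the total profit available for a single
symbol is bounded, there cannot be many of them.

Fix a code $\mu$ and $\eta\in(0,1/2]$. The rivals are indexed by pairs
$i=(J,\sigma)$, where $J\ge 0$ is an integer and
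$\sigma\in\{+,-,\circ\}$. We put
\begin{align}
  w_i:=\frac{\eta}{8(J+1)(J+2)},
  \qquad
  K_J:=\ln\frac{2}{w_i},
  \qquad
  c_J:=1+2^{-J}.
\end{align}
For $y,q\in(0,1]$, let
\begin{align}
  \Phi_i(y,q):=
  \begin{cases}
    \max\{y,q\} & \text{if $\sigma=+$},\\
    \min\{y,q\} & \text{if $\sigma=-$},\\
    \med\{q/c_J,\,y,\,c_Jq\} & \text{if $\sigma=\circ$}.
  \end{cases}
\end{align}
These values lie in $(0,1]$. We call $i$ \emph{active} at a string $v$
if $|v|\ge 2^{J+1}$. In that case, $v^i$ denotes the suffix of $v$ of
length $\lfloor|v|/2\rfloor$ for $\sigma=\pm$ and of length $|v|-1$ for
$\sigma=\circ$.

Let $Q$ be a code with positive conditional probabilities. By recursion
on $|v|$, we define the records
\begin{align}
  y_i(a|v):=
  \begin{cases}
    \Phi_i\bigl(y_i(a|v^i),Q(a|v)\bigr) & \text{if $i$ is active at $v$},\\
    Q(a|v) & \text{if $i$ is not active and $\sigma=\pm$},\\
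    1/D & \text{if $i$ is not active and $\sigma=\circ$}.
  \end{cases}
\end{align}
The rival code $Q_i$ has conditional probabilities $Q_i(a|v):=Q(a|v)$
if $i$ is not active at $v$, and otherwise
\begin{align}
  \label{Rival}
  Q_i(a|v):=\frac{Q(a|v)}{Z_i(v)}\cdot\frac{y_i(a|v^i)}{y_i(a|v)},
  \qquad
  Z_i(v):=\sum_{b\in\mathbb{X}}Q(b|v)\frac{y_i(b|v^i)}{y_i(b|v)}.
\end{align}
Since $\sum_i w_i=3\eta/8$, the mixture
\begin{align}
  S(x):=\left(1-\frac{\eta}{2}\right)\mu(x)+\frac{\eta}{8}D^{-|x|}
  +\sum_i w_iQ_i(x)
\end{align}
is a positive probability measure. It depends on $Q$, and we want $Q$
to be almost equal to it.

\begin{definition}
  Put $\eta_n:=\eta/[2(n+1)(n+2)]$. A code $Q$ with positive
  conditional probabilities is called an $\eta$-stabilization of $\mu$
  if
  \begin{align}
    \label{Stable}
    Q(a|v)\ge(1-\eta_{|v|})\frac{S(va)}{S(v)}
    \quad\text{for all strings $v$ and symbols $a$}.
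  \end{align}
\end{definition}

The circularity of this definition can be resolved one string at a
time.
\begin{theorem}
  \label{theoExists}
  Every code $\mu$ has an $\eta$-stabilization. If $D$ and a rational
  $\eta$ are fixed and $\mu$ is rational-valued and computable in
  polynomial time, then so is some $\eta$-stabilization of $\mu$.
\end{theorem}
\begin{proof}
  We choose $Q(\cdot|v)$ by induction on $n=|v|$. The numbers $S(v)$,
  $Q_i(v)$, and $y_i(a|v^i)$ depend only on the choices made at shorter
  substrings of $v$. Hence $T(q)_a:=S(va)/S(v)$ is a probability vector
  which is a function of the positive trial vector $q=Q(\cdot|v)$.

  The quantity $\ln[q_a/\Phi_i(y,q_a)]$ is a $1$-Lipschitz function of
  $\ln q_a$. Therefore, by (\ref{Rival}),
  \begin{align}
    \label{Lipschitz}
    \max_a|\ln q'_a-\ln q_a|\le\theta
    \implies
    T(q')_a\le e^{2\theta}T(q)_a\text{ for all $a$}.
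  \end{align}
  In particular, $T$ is continuous. The map with coordinates
  $(1-\eta_n/2)T(q)_a+\eta_n/(2D)$ sends the compact convex set of
  probability vectors with all coordinates at least $\eta_n/(2D)$ into
  itself. By the Brouwer theorem, it has a fixed point $q$.

  Let $M_n:=\lceil 24D/\eta_n^2\rceil$. Round $q$ to a probability
  vector $q'$ whose coordinates are multiples of $1/M_n$, so that
  $|q'_a-q_a|\le 1/M_n$. Then $|q'_a/q_a-1|\le\eta_n/12$, and
  (\ref{Lipschitz}) applies with $\theta=\eta_n/6$. Consequently,
  \begin{align}
    (1-\eta_n)T(q')_a
    &\le(1-\eta_n/2)^2e^{2\theta}T(q)_a
    \nonumber\\
    &\le(1-\eta_n/2)e^{2\theta}q_a
    \le(1-\eta_n/2)e^{3\theta}q'_a\le q'_a.
  \end{align}
  So we may take for $Q(\cdot|v)$ the lexicographically first positive
  probability vector with denominator $M_n$ that satisfies
  (\ref{Stable}).

  To evaluate $Q$ on a string of length $n$, we process its $O(n^2)$
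  substrings and test at most $M_n^D$ vectors for each. Only
  $O(\log n)$ indices are ever active. The other rivals coincide with
  $Q$ on these strings and have a rational total weight. All records
  and all conditional probabilities of $Q$ and $Q_i$ are rationals with
  $O(\log n)$ digits. Thus the running time is polynomial.
\end{proof}

From now on, $Q$ denotes any $\eta$-stabilization of $\mu$. It
compresses every string essentially as well as $\mu$ does.
\begin{theorem}
  \label{theoDominates}
  For all strings $x$ and indices $i=(J,\sigma)$, we have
  \begin{align}
    \label{Dominates}
    Q(x)\ge(1-\eta)\mu(x),
    \qquad
    Q(x)\ge\frac{\eta}{16}D^{-|x|},
    \qquad
    \ln\frac{Q_i(x)}{Q(x)}\le K_J.
  \end{align}
\end{theorem}
\begin{proof}
  Since $\sum_{n\ge 0}\eta_n=\eta/2$, multiplying (\ref{Stable}) over
  the proper prefixes of $x$ gives $Q(x)\ge(1-\eta/2)S(x)$. Each
  inequality follows by keeping one term of $S$.
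\end{proof}

The next statement contains all that we need to know about the rivals.
\begin{theorem}
  \label{theoBudget}
  For any stationary measure $P$, index $i=(J,\sigma)$, and $N\ge 1$,
  we have
  \begin{align}
    \label{Budget}
    \sum_{n=0}^{N-1}e_i(n)\le K_J,
    \quad\text{where}\quad
    e_i(n):=\E\ln\frac{Q_i(X_0|X_{-n}^{-1})}{Q(X_0|X_{-n}^{-1})},
  \end{align}
  and $e_i(n)=0$ for $n<2^{J+1}$. Moreover, if $i$ is active at $v$
  then
  \begin{align}
    \label{Step}
    \ln\frac{Q_i(a|v)}{Q(a|v)}\ge
    \ln\frac{y_i(a|v^i)}{y_i(a|v)}
    +\sum_{b\in\mathbb{X}}\frac{Q(b|v)}{y_i(b|v)}
    \bigl[y_i(b|v)-y_i(b|v^i)\bigr].
  \end{align}
\end{theorem}
\begin{proof}
  By stationarity, we may replace $(X_{-n}^{-1},X_0)$ with
  $(X_1^n,X_{n+1})$ in $e_i(n)$. Hence the sum in (\ref{Budget}) equals
  $\E\ln[Q_i(X_1^N)/Q(X_1^N)]$, which is at most $K_J$ by
  (\ref{Dominates}). The terms with $n<2^{J+1}$ vanish by the
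  definition of $Q_i$. Inequality (\ref{Step}) follows from
  (\ref{Rival}) and $-\ln Z_i(v)\ge 1-Z_i(v)$.
\end{proof}

\section{Two bounds for fluctuations}
\label{secBounds}

In this section, we abbreviate $q_n(a):=Q(a|X_{-n}^{-1})$. The sequence
$q_n$ need not be a martingale under $P$. Nevertheless, it satisfies
analogues of two classical martingale inequalities, simultaneously for
all stationary measures.

The first one concerns jumps. Let $N_\varepsilon$ be the supremum of
those $r$ for which there are indices
$m_1<n_1\le m_2<n_2\le\dots\le m_r<n_r$ with
$\max_a|q_{n_l}(a)-q_{m_l}(a)|\ge\varepsilon$ for all $l\le r$.
\begin{theorem}
  \label{theoJumps}
  For any code $\mu$, stationary measure $P$, and
  $\varepsilon\in(0,1]$, we have
  \begin{align}
    \label{Jumps}
    \E N_\varepsilon\le\frac{32}{\varepsilon^2}
    \left[\ln\frac{D}{\eta}+2\ln\log_2\frac{32}{\varepsilon}+5\right].
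  \end{align}
  In particular, $q_n$ converges almost surely.
\end{theorem}
\begin{proof}
  Choose $J$ with $4/\varepsilon\le 2^J<8/\varepsilon$. Let
  $i=(J,\circ)$, $Y_n(a):=y_i(a|X_{-n}^{-1})$, and $n_0:=2^{J+1}-1$, so
  that $Y_{n_0}(a)=1/D$. Denote the total rise and the total fall of
  the records by
  \begin{align}
    U_N&:=\sum_{n=n_0+1}^N\sum_{b}\bigl[Y_n(b)-Y_{n-1}(b)\bigr]^+,
    \\
    W_N&:=\sum_{n=n_0+1}^N\sum_{b}\bigl[Y_{n-1}(b)-Y_n(b)\bigr]^+.
  \end{align}
  We have $W_N-U_N=1-\sum_bY_N(b)\le 1$.

  If the record $Y_n(b)$ rises at step $n$ then $q_n(b)/Y_n(b)=c_J$.
  If it falls then $q_n(b)/Y_n(b)=1/c_J$. We sum (\ref{Step}) with
  $v=X_{-n}^{-1}$ and $a=X_0$. The logarithms on the right telescope,
  and we obtain
  \begin{align}
    \sum_{n=n_0+1}^N\ln\frac{Q_i(X_0|X_{-n}^{-1})}{q_n(X_0)}
    &\ge\ln\frac{1/D}{Y_N(X_0)}+c_JU_N-\frac{W_N}{c_J}
    \nonumber\\
    &\ge-\ln D+2^{-J}U_N-1.
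  \end{align}
  By (\ref{Budget}) and monotone convergence,
  $\E U_\infty\le 2^J(K_J+\ln D+1)$.

  For $n>n_0$, we have $|Y_n(a)-q_n(a)|\le 2^{-J}\le\varepsilon/4$.
  Hence each jump with $m_l>n_0$ moves some record by at least
  $\varepsilon/2$. At most $2^{J+1}$ jumps have $m_l\le n_0$. Therefore
  \begin{align}
    \E N_\varepsilon\le 2^{J+1}+\frac{2}{\varepsilon}\E(2U_\infty+1)
    \le\frac{32}{\varepsilon^2}(K_J+\ln D+2).
  \end{align}
  This gives (\ref{Jumps}), since $K_J\le\ln(16/\eta)+2\ln(J+2)$ and
  $J+2<\log_2(32/\varepsilon)$. Finally, a sequence for which all
  $N_{1/k}$ are finite is a Cauchy sequence.
\end{proof}

Universality is needed only to identify the limit.
\begin{theorem}
  \label{theoConsistency}
  If $\mu$ is universal then for every stationary measure $P$ and every
  symbol $a$, we have
  \begin{align}
    \lim_{n\to\infty}Q(a|X_{-n}^{-1})=\lim_{n\to\infty}G_n^Q(a)=g(a)
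    \text{ almost surely}.
  \end{align}
\end{theorem}
\begin{proof}
  By (\ref{Dominates}), the code $Q$ is universal and the ratios
  $[-\ln Q(x_1^n)]/n$ are uniformly bounded. The Fatou lemma yields
  $R_n^Q/n\to 0$ for ergodic $P$. The same follows for every stationary
  $P$, because $h^P$ is the mean of the entropy rates of the ergodic
  components. By the equality in (\ref{Mean}), we obtain
  $\liminf_n\E\KL(g\|q_n)=0$. In view of the Pinsker inequality, a
  subsequence of $q_n$ tends to $g$ in probability. So the limit in
  Theorem~\ref{theoJumps} is $g$, and the averages $G_n^Q$ have the
  same limit.
\end{proof}

Theorem~\ref{theoJumps} says how many jumps there are but not how late
they may occur. This is settled by the second bound, an analogue of
Doob's maximal inequality.
\begin{theorem}
  \label{theoMaximal}
  For any code $\mu$, stationary measure $P$, and $n\ge 2$, we have
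  \begin{align}
    \label{Maximal}
    \E\sup_{m\ge n}\frac{1}{m}\sum_{l=0}^{m-1}\KL(g\|q_l)\le
    \frac{16}{n}\left[R_n^\mu+\ln\frac{8\log_2(2n)}{\sqrt{\eta}}\right].
  \end{align}
  In particular, inequality (\ref{Main}) holds.
\end{theorem}
\begin{proof}
  Choose $J$ with $2^{J+1}\le n<2^{J+2}$. Let $\xi$ be uniform on
  $[1,2)$ and independent of the process, and put
  $n_j:=\lfloor 2^j\xi\rfloor$. Then $n_j$ is uniform on
  $\{2^j,\dots,2^{j+1}-1\}$ and $\lfloor n_j/2\rfloor=n_{j-1}$. For
  $j\ge J$, the records $Y_j^\pm(a):=y_{(J,\pm)}(a|X_{-n_j}^{-1})$ are
  therefore the running extrema
  \begin{align}
    Y_j^+(a)=\max_{J\le l\le j}q_{n_l}(a),
    \qquad
    Y_j^-(a)=\min_{J\le l\le j}q_{n_l}(a).
  \end{align}

  We first show that, as forecasts, these extrema are almost as good as
  $q_{n_J}$. For a positive vector $y$, let
  $\ell(y,a):=\sum_by(b)-\ln y(a)$. Fix $i=(J,\pm)$. Whenever a record
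  of this type changes, its new value is the current forecast. Thus
  (\ref{Step}) reads
  \begin{align}
    \ell(Y_j^\pm,X_0)-\ell(Y_{j-1}^\pm,X_0)\le
    \ln\frac{Q_i(X_0|X_{-n_j}^{-1})}{q_{n_j}(X_0)},
    \qquad j>J.
  \end{align}
  Put $s_j:=\sum_{l<2^{j+1}}e_i(l)$. By Theorem~\ref{theoBudget},
  $s_J=0$ and $s_j\le K_J$. Taking expectations and summing by parts,
  we get for $L>J$
  \begin{align}
    \E\ell(Y_L^\pm,X_0)-\E\ell(q_{n_J},X_0)
    &\le\sum_{j=J+1}^L\frac{s_j-s_{j-1}}{2^j}
    \nonumber\\
    &=\sum_{j=J+1}^{L-1}\frac{s_j}{2^{j+1}}+\frac{s_L}{2^L}
    \le\frac{K_J}{2^{J+1}}.
    \label{Abel}
  \end{align}
  Let $d(p,y):=p\ln(p/y)-p+y$. Given $\xi$ and $X_{-\infty}^{-1}$, the
  symbol $X_0$ has law $g$. Moreover, $\sum_ag(a)\ell(y,a)$ differs
  from $\sum_ad(g(a),y(a))$ by a bounded term which does not depend on
  $y$. Hence (\ref{Abel}) is equivalent to
  \begin{align}
    \label{Extrema}
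    \E\sum_ad\bigl(g(a),Y_L^\pm(a)\bigr)\le
    \E\KL(g\|q_{n_J})+\frac{K_J}{2^{J+1}}.
  \end{align}

  The function $d(p,\cdot)$ is convex and non-negative. So for
  $J\le j\le L$,
  \begin{align}
    \KL(g\|q_{n_j})\le
    \sum_ad\bigl(g(a),Y_L^+(a)\bigr)+\sum_ad\bigl(g(a),Y_L^-(a)\bigr).
  \end{align}
  The integral of the left side over $\xi$ is
  $A_j:=2^{-j}\sum_{2^j\le l<2^{j+1}}\KL(g\|q_l)$, whereas the right
  side does not depend on $j$. Applying (\ref{Extrema}) and letting
  $L\to\infty$, we obtain
  \begin{align}
    \label{Doob}
    \E\sup_{j\ge J}A_j\le 2\E A_J+2^{-J}K_J.
  \end{align}

  It remains to pass from dyadic blocks to all sample sizes. The powers
  of two smaller than $m$ sum to less than $2m$. Hence for $m\ge n$,
  \begin{align}
    \frac{1}{m}\sum_{l<m}\KL(g\|q_l)\le
    \frac{1}{n}\sum_{l<2^J}\KL(g\|q_l)+2\sup_{j\ge J}A_j.
  \end{align}
  We have $2^{-J}<4/n$ and $\sum_{l<2^{J+1}}\E\KL(g\|q_l)\le R_n^Q$. By
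  (\ref{Doob}), the left side of (\ref{Maximal}) is thus at most
  $(16R_n^Q+8K_J)/n$. Now (\ref{Maximal}) follows from
  $R_n^Q\le R_n^\mu+\ln 2$ and $K_J\le\ln(16/\eta)+2\ln\log_2(2n)$.
  Inequality (\ref{Main}) follows by convexity of the divergence.
\end{proof}

As a corollary, a rate of compression yields an almost sure rate of
prediction, however slow it is.
\begin{theorem}
  \label{theoRates}
  Let $P$ be stationary and let $(\rho_n)_{n\ge 3}$ be a positive
  sequence decreasing to zero such that $R_n^\mu+\ln\ln n=O(n\rho_n)$.
  Then
  \begin{align}
    \KL(g\|G_n^Q)=o(\rho_n\ln^2\rho_n)\text{ almost surely}.
  \end{align}
\end{theorem}
\begin{proof}
  Let $n_k$ be the least $n$ with $\rho_n\le 2^{-k}$. By (\ref{Main}),
  the series $\sum_{k\ge 1}2^kk^{-2}\sup_{m\ge n_k}\KL(g\|G_m^Q)$ has a
  finite expectation, so its terms tend to zero almost surely. For
  $n_k\le m<n_{k+1}$, we have
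  $\rho_m\ln^2\rho_m\ge 2^{-k-1}(k\ln 2)^2$.
\end{proof}

For some familiar classes, the order of magnitude in (\ref{Main})
cannot be improved. Let $\mathcal{H}_k$, where $k\ge 2$, be the class
of outputs of memoryless channels fed with stationary $k$-state Markov
chains. For $D=2$, let $\mathcal{R}$ be the class of stationary renewal
processes with a finite mean interarrival time. Put $r_n:=\ln n$ for
$\mathcal{H}_k$ and $r_n:=\sqrt{n}$ for $\mathcal{R}$. For each of
these classes $\mathcal{C}$, two facts are known, with constants
depending on $\mathcal{C}$.
\begin{enumerate}
\item There are distributions $\nu_n^{\mathcal{C}}$ on $\mathbb{X}^n$
  such that the divergence of the law of $X_1^n$ from
  $\nu_n^{\mathcal{C}}$ is $O(r_n)$ uniformly in $P\in\mathcal{C}$, see
  \cite[Proposition 3]{HJW24} and \cite{CsiszarShields96}.
\item There is $c>0$ such that for large $n$, every estimator $G$ based
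  on $X_{-n}^{-1}$ satisfies
  $\sup_{P\in\mathcal{C}}\E\KL(g_n\|G)\ge cr_n/n$, where
  $g_n:=P(X_0=\cdot\,|X_{-n}^{-1})$, see \cite[Theorems 1 and 4]{HJW24}.
\end{enumerate}
\begin{theorem}
  \label{theoMinimax}
  There is a single code $Q$ such that $G_n^Q\to g$ almost surely for
  every stationary measure and, for each of the above classes
  $\mathcal{C}$,
  \begin{align}
    \sup_{P\in\mathcal{C}}\E\sup_{m\ge n}\KL(g\|G_m^Q)=O(r_n/n).
  \end{align}
  No estimator $G$ based on $X_{-n}^{-1}$ makes
  $\sup_{P\in\mathcal{C}}\E\KL(g\|G)$ of a smaller order.
\end{theorem}
\begin{proof}
  For each class, take a code that dominates the semi-distribution
  $x_1^n\mapsto\nu_n^{\mathcal{C}}(x_1^n)/[(n+1)(n+2)]$. Let $\mu$ be a
  mixture, with positive weights, of these codes and of one universal
  code, and let $Q$ be its stabilization. Uniformly in
  $P\in\mathcal{C}$, we have
  \begin{align}
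    R_n^\mu\le O(r_n)+H(X_1^n)-nh^P=O(r_n)+I(X_1^n;X_{-\infty}^0).
  \end{align}
  For $\mathcal{H}_k$, this mutual information is at most $\ln k$. For
  $\mathcal{R}$, it is at most $\ln(n+1)$, since $X_1^n$ is
  conditionally independent of the past given the position, or the
  absence, of its first renewal. The positive claims now follow from
  Theorems \ref{theoConsistency} and \ref{theoMaximal}. The last claim
  follows from the identity
  $\E\KL(g\|G)=\E\KL(g\|g_n)+\E\KL(g_n\|G)$.
\end{proof}

\section{PPM code and universal Markov orders}
\label{secPPM}

We will now compare the PPM code with its stabilization. Consider a
string $w$ of length $n$ and an order $k<n$. For $z\in\mathbb{X}^k$,
let $c_a(z)$ be the number of occurrences of $za$ in $w$, and let
$c(z):=\sum_ac_a(z)$. The empirical conditional entropy is given by
\begin{align}
  (n-k)h_k(w):=\sum_{z,a}c_a(z)\ln\frac{c(z)}{c_a(z)}.
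\end{align}
We put $\PPM_k(a|w):=[c_a(z)+1]/[c(z)+D]$, where $z$ is the suffix of
$w$ of length $k$. For $k\ge n$, we put $\PPM_k(a|w):=1/D$. For $k<n$,
this gives
\begin{align}
  \label{PPMk}
  \PPM_k(w)=D^{-k}\prod_z\frac{(D-1)!\prod_ac_a(z)!}{(c(z)+D-1)!}
  \le e^{-(n-k)h_k(w)},
\end{align}
where the inequality holds since each factor is an average of
likelihoods. The mixture
\begin{align}
  \PPM(w):=\sum_{k=0}^\infty\frac{\PPM_k(w)}{(k+1)(k+2)}
\end{align}
is a universal code \cite{Ryabko88,DebowskiSteifer22}. It is
rational-valued and computable in polynomial time, so
Theorem~\ref{theoExists} applies in full.

The order $\mathbf{M}$ will be given by (\ref{MOrder}) with the code
length used in \cite{Debowski20},
\begin{align}
  \mathbf{H}(w):=-\ln\left[\frac{36}{\pi^4(n+1)^2}
  \sum_{k=0}^\infty\frac{\PPM_k(w)}{(k+1)^2}\right].
\end{align}
Comparing the weights, we see that
\begin{align}
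  \label{HPPM}
  0\le\mathbf{H}(w)+\ln\PPM(w)\le 2\ln(n+1)+1.
\end{align}
Let $V_{\mathbf{M}}(w)$ be the set of substrings of $w$ of length
$\mathbf{M}(w)$, and let $h_k^P:=H(X_0|X_{-k}^{-1})$.

After stabilization, the PPM code adapts to the memory of the process.
\begin{theorem}
  \label{theoPPMRates}
  Let $\mu=\PPM$ and let $P$ be stationary. Theorem~\ref{theoRates}
  applies with
  \begin{enumerate}
  \item $\rho_n=(\ln n)/n$ if $P$ has a finite Markov order;
  \item $\rho_n=[(\ln n)/n]^{\ln(1/\theta)/\ln(D/\theta)}$ if
    $h_k^P-h^P=O(\theta^k)$ with $\theta\in(0,1)$;
  \item $\rho_n=(\ln n)^{\beta-1}$ if $H(X_1^k)-kh^P=O(k^\beta)$ with
    $\beta\in[0,1)$;
  \item $\rho_n=n^{\beta-1}$ if $\inf_{n\ge 1}[-\ln\E P(X_1^n)]/n>0$
    and $\E\#V_{\mathbf{M}}(X_1^n)=O(n^\alpha)$ with
    $0\le\alpha<\beta<1$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  The reciprocal of the factor for $z$ in (\ref{PPMk}) is
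  $\binom{c(z)+D-1}{D-1}\le(n+1)^{D-1}$ times a multinomial
  coefficient. The product of the multinomial coefficients is at most
  $e^{(n-k)h_k(w)}$. Since $\E h_k(X_1^n)\le h_k^P$ by concavity, we
  obtain
  \begin{align}
    R_n^{\PPM}\le n(h_k^P-h^P)+k\ln D+D^{k+1}\ln(n+1)+2\ln(k+2).
  \end{align}
  In the first case, we take $k$ equal to the order. In the second, we
  take $k=\lfloor\log_{D/\theta}(n/\ln n)\rfloor$. In the third, we
  take $k=\lfloor\frac12\log_Dn\rfloor$ and use
  $k(h_k^P-h^P)\le H(X_1^k)-kh^P$. In the fourth case, Theorem 13 of
  \cite{Debowski20} and the chain of inequalities preceding it give
  $\E\mathbf{H}(X_1^n)-nh^P\le n^{\alpha+o(1)}$, and we apply
  (\ref{HPPM}).
\end{proof}

Without stabilization, even consistency may fail. The reason is that a
repetitive sample favours a high order, also when its last part is new.
We first show that a sparse change of any periodic sequence produces
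this situation at most positions. From now on $D=2$. We call a string
$w$ \emph{$u$-misleading} if $|\PPM(1|w)-1/2|\le 1/u$ and the suffix of
$w$ of length $\mathbf{M}(w)$ occurs in $w$ only once.
\begin{theorem}
  \label{theoPeriodic}
  Let $y$ be a two-sided binary sequence with period $p$ and let
  $u\ge 4$ be an integer. There is a binary sequence $x$, with a period
  $p'$ divisible by $up$, such that
  \begin{enumerate}
  \item $x_t=y_t$ unless $u$ divides $t$;
  \item for all but a fraction $3/u$ of the residues $t$ modulo $p'$,
    there is an integer $N\in[u,p'/u]$ such that $x_{t-n}^{t-1}$ is
    $u$-misleading for all $n\in[N,uN]$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Put $s:=3up$. Choose a multiple $A\ge 8u$ of $2u$, and then an
  integer $I$, such that
  \begin{align}
    \label{Parameters}
    \frac{A}{16u^2s}\ge 4\ln A+2,
    \qquad
    \left(1-\frac{1}{A}\right)^I\le\frac{1}{u}.
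  \end{align}
  Let $r$ be large in terms of these numbers, and put $L:=sr$ and
  $m:=s(2^{r+1}+r)$. Positions in the words below are counted from
  zero.

  \emph{The construction.} Take a de Bruijn word
  $b_0,\dots,b_{m/s-1}$, which contains every binary word of length
  $r+1$ exactly once. Let $F$ be the word $y_0^{m-1}$ with the symbol
  at position $sl$ replaced by $b_l$ for each $l$. For $l\ge r$, the
  $L$ symbols before position $sl$ depend only on $b_{l-r}^{l-1}$,
  since $p$ divides $s$. Thus $F$ contains $2^r\ge m/(4s)$ disjoint
  pairs of positions which are preceded by the same $L$ symbols and
  carry different symbols.

  A \emph{cell} is a random word of length $um$. It consists of $F$
  followed by $y_m^{um-1}$, where in the latter part the symbols at
  multiples of $u$ are replaced by independent fair bits. Let $B_0$ be
  one cell and let $C_j$ be a concatenation of $A^{j-1}$ cells, all
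  these cells being independent. For $1\le j\le I$, let $B_j$ consist
  of $A-1$ identical copies of $B_{j-1}$ followed by $C_j$. Let $x$ be
  the periodic extension of $B_I$, so $p'=A^Ium$. The first claim is
  clear.

  The recursion splits $B_I$ into copies of the words $C_j$, each of
  which ends a copy of $B_j$, and copies of $B_0$, which fill a
  fraction $(1-1/A)^I$. Call a position \emph{good} if it lies in one
  of these copies of some $C_j$ and its offset in its cell is at least
  $m+L$. Since $L\le m$, all but a fraction $3/u$ of the positions are
  good.

  \emph{New contexts.} Consider a good position $t$ in the final part
  $C_j$ of the prefix $B_j$ of $B_I$, and let $L\le t'<t$. The block
  $x_{t-L}^{t-1}$ contains $L/u\ge 3r$ fair bits, each independent of
  all earlier symbols of $B_j$. Hence
  $x_{t-L}^{t-1}=x_{t'-L}^{t'-1}$ with probability at most $2^{-3r}$.
  There are at most $p'^2=O(2^{2r})$ pairs $(t,t')$. For large $r$, we
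  may therefore fix the random bits so that none of these equalities
  holds.

  Now let $t$ be a good position in any of the copies of $C_j$. Put
  $k:=|C_j|=|B_{j-1}|$ and $N:=Ak/(2u)$, which lies in $[u,p'/u]$. Let
  $w:=x_{t-n}^{t-1}$, where $N\le n\le uN$. Then $4k\le n\le Ak/2$, so
  $w$ lies within the respective copy of $B_j$. Consequently, the
  suffix of $w$ of length $L$ occurs in $w$ only once.

  \emph{Low orders compress badly.} The string $w$ contains at least
  $n/(2um)$ complete cells. So it contains at least $n/(8us)$ disjoint
  pairs of positions with equal contexts of length $L$ and different
  symbols. A context $z$ contributes at least $\min\{c_0(z),c_1(z)\}$
  to the empirical entropy. By (\ref{Parameters}), we obtain
  \begin{align}
    \label{Low}
    (n-l)h_l(w)\ge\frac{n}{8us}\ge(4\ln A+2)k
    \quad\text{for all $l\le L$}.
  \end{align}

  \emph{Order $k$ compresses well.} The string $w$ consists of a
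  $k$-periodic part and fewer than $k$ further symbols. Hence it
  contains at most $2k$ distinct contexts $z$ of length $k$. Let $f(z)$
  be the number of times that $z$ is followed by a symbol other than
  its own first symbol. Then $\sum_zf(z)\le k\le n/2$. By (\ref{PPMk}),
  the inequality of arithmetic and geometric means, and the Vandermonde
  identity,
  \begin{align}
    \frac{1}{\PPM_k(w)}
    =2^k\prod_z(c(z)+1)\binom{c(z)}{f(z)}
    \le 2^k\left(1+\frac{n}{2k}\right)^{2k}\binom{n}{k}
    \le A^{4k}.
  \end{align}
  Since $k\ge m$ and $n\le Ak$, for large $r$ we infer from
  (\ref{HPPM}) that
  \begin{align}
    \label{High}
    -\ln\PPM(w)\le\mathbf{H}(w)\le(4\ln A+1)k.
  \end{align}

  \emph{Conclusion.} Inequalities (\ref{Low}) and (\ref{High}) give
  $\mathbf{M}(w)>L$, so the suffix of length $\mathbf{M}(w)$ occurs
  only once. Next, $\PPM(1|w)$ is the average of $\PPM_l(1|w)$ with
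  weights $\PPM_l(w)/[(l+1)(l+2)\PPM(w)]$. By (\ref{PPMk}),
  (\ref{Low}), and (\ref{High}), the orders $l\le L$ have a total
  weight of at most $e^{-k}\le 1/u$. For $l>L$, we have
  $\PPM_l(1|w)=1/2$. Hence $w$ is $u$-misleading.
\end{proof}

Iterating this construction yields the counterexample.
\begin{theorem}
  \label{theoCounter}
  There is a binary stationary ergodic measure $P$ such that, almost
  surely,
  \begin{enumerate}
  \item $g(1)\in\{0,1\}$;
  \item $1/2$ is a limit point both of $\PPM(1|X_{-n}^{-1})$ and of
    $G_n^{\PPM}(1)$;
  \item for infinitely many $n$, the suffix of $X_{-n}^{-1}$ of length
    $\mathbf{M}(X_{-n}^{-1})$ has no earlier occurrence in
    $X_{-n}^{-1}$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Let $y^{(0)}$ be the zero sequence, with period $p_0=1$. For
  $i\ge 1$, obtain $y^{(i)}$ and its period $p_i$ from $y^{(i-1)}$ by
  Theorem~\ref{theoPeriodic} with $u_i:=2^{i+1}p_{i-1}$. Let $(\tau_i)$
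  be distributed by the Haar measure on the odometer
  $\varprojlim\mathbb{Z}/p_i\mathbb{Z}$. Thus $\tau_i$ is uniform
  modulo $p_i$ and $\tau_i\equiv\tau_{i-1}\pmod{p_{i-1}}$. Put
  $X_t^{(i)}:=y^{(i)}_{\tau_i+t}$.

  The probability that $X_t^{(i)}\neq X_t^{(i-1)}$ is at most $1/u_i$,
  so $X_t:=\lim_iX_t^{(i)}$ exists almost surely. This process is a
  factor of the odometer. Hence it is stationary and ergodic with
  $h^P=0$, which gives the first claim.

  The processes $X$ and $X^{(i)}$ differ somewhere on $[-p_i,-1]$ with
  probability at most $p_i\sum_{l>i}1/u_l\le 2^{-i}$. The residue
  $\tau_i$ is exceptional in Theorem~\ref{theoPeriodic} with
  probability at most $3/u_i$. By the Borel-Cantelli lemma, almost
  surely, for all large $i$ there is $N_i\ge u_i$ such that
  $X_{-n}^{-1}$ is $u_i$-misleading for all $n\in[N_i,u_iN_i]$. In
  particular, $|G_n^{\PPM}(1)-1/2|\le 2/u_i$ for $n=u_iN_i$. This
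  proves the other two claims.
\end{proof}

By the third claim, the empirical transition probability of the
universal Markov order is infinitely often undefined. With add-one
smoothing, it then equals $1/2$, although the next symbol is determined
by the past. The same happens for any code shorter than $\mathbf{H}$,
since shortening the code can only increase the order (\ref{MOrder}).
We make no claim about variants of PPM that back off to shorter
contexts.

Thus the PPM mixture and its stabilization behave quite differently in
the backward problem, although stabilization lengthens no code word by
more than $-\ln(1-\eta)$. The guarantee also covers the long memory
considered in \cite{Debowski20} as a model of natural language. If the
block entropy exceeds its linear part by $O(k^\beta)$ with $\beta<1$,
then Theorem~\ref{theoPPMRates} provides a polynomial-time estimator
whose error is at most $(\ln n)^{\beta-1+o(1)}$ on almost every past,
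without knowledge of $\beta$.

\begin{thebibliography}{99}

\bibitem{ABPST13} B.~Acciaio, M.~Beiglb\"ock, F.~Penkner,
  W.~Schachermayer, and J.~Temme, ``A trajectorial interpretation of
  Doob's martingale inequalities,'' \emph{Ann. Appl. Probab.}, vol.~23,
  2013.

\bibitem{Algoet92} P.~Algoet, ``Universal schemes for prediction,
  gambling and portfolio selection,'' \emph{Ann. Probab.}, vol.~20,
  1992.

\bibitem{Bailey76} D.~H. Bailey, ``Sequential schemes for classifying
  and predicting ergodic processes,'' Ph.D. dissertation, Stanford
  University, 1976.

\bibitem{CKZV10} A.~Chernov, Y.~Kalnishkan, F.~Zhdanov, and V.~Vovk,
  ``Supermartingales in prediction with expert advice,''
  \emph{Theoret. Comput. Sci.}, vol.~411, 2010.

\bibitem{Cover75} T.~M. Cover, ``Open problems in information theory,''
  in \emph{IEEE-USSR Joint Workshop on Information Theory}, 1975.

\bibitem{CsiszarShields96} I.~Csisz\'ar and P.~C. Shields, ``Redundancy
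  rates for renewal and other processes,'' \emph{IEEE Trans. Inform.
  Theory}, vol.~42, 1996.

\bibitem{Debowski20} {\L}.~D\k{e}bowski, ``On a class of Markov order
  estimators based on PPM and other universal codes,''
  arXiv:2003.04754, 2020.

\bibitem{DebowskiSteifer22} {\L}.~D\k{e}bowski and T.~Steifer,
  ``Universal coding and prediction on ergodic Martin-L\"of random
  points,'' arXiv:2005.03627, 2020.

\bibitem{GLM99} L.~Gy\"orfi, G.~Lugosi, and G.~Morvai, ``A simple
  randomized algorithm for sequential prediction of ergodic time
  series,'' \emph{IEEE Trans. Inform. Theory}, vol.~45, 1999.

\bibitem{HJW24} Y.~Han, T.~Jiang, and Y.~Wu, ``Prediction from
  compression for models with infinite memory, with applications to
  hidden Markov and renewal processes,'' arXiv:2404.15454, 2024.

\bibitem{Levin76} L.~A. Levin, ``Uniform tests of randomness,''
  \emph{Soviet Math. Dokl.}, vol.~17, 1976.

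\bibitem{Lochowski13} R.~M. {\L}ochowski, ``On a generalisation of the
  Hahn-Jordan decomposition for real c\`adl\`ag functions,''
  \emph{Colloq. Math.}, vol.~132, 2013.

\bibitem{MGZ89} N.~Merhav, M.~Gutman, and J.~Ziv, ``On the estimation
  of the order of a Markov chain and universal data compression,''
  \emph{IEEE Trans. Inform. Theory}, vol.~35, 1989.

\bibitem{MorvaiWeiss05} G.~Morvai and B.~Weiss, ``Forward estimation
  for ergodic time series,'' \emph{Ann. Inst. H. Poincar\'e Probab.
  Statist.}, vol.~41, 2005.

\bibitem{MYA97} G.~Morvai, S.~Yakowitz, and P.~Algoet, ``Weakly
  convergent nonparametric forecasting of stationary time series,''
  \emph{IEEE Trans. Inform. Theory}, vol.~43, 1997.

\bibitem{MYG96} G.~Morvai, S.~Yakowitz, and L.~Gy\"orfi,
  ``Nonparametric inference for ergodic, stationary time series,''
  \emph{Ann. Statist.}, vol.~24, 1996.

\bibitem{Ornstein78} D.~S. Ornstein, ``Guessing the next output of a
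  stationary process,'' \emph{Israel J. Math.}, vol.~30, 1978.

\bibitem{Ryabko88} B.~Ya. Ryabko, ``Prediction of random sequences and
  universal coding,'' \emph{Probl. Inform. Transm.}, vol.~24, 1988.

\bibitem{VTS05} V.~Vovk, A.~Takemura, and G.~Shafer, ``Defensive
  forecasting,'' in \emph{Proc. AISTATS}, 2005.

\bibitem{YangBarron99} Y.~Yang and A.~Barron, ``Information-theoretic
  determination of minimax rates of convergence,'' \emph{Ann.
  Statist.}, vol.~27, 1999.

\end{thebibliography}

\end{document}
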